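# How Much Is Unlabeled Online Data Worth? Minimax Rates for Hybrid Preference Fine-tuning

Claude

*Autonomous unpublished manuscript*

## Abstract

Song et al. (2024) showed that offline contrastive methods such as DPO need global coverage. They proposed HyPO, which adds a reverse-KL penalty computed from unlabeled on-policy rollouts, and analyzed it as if this penalty were exact. We count the rollouts. We determine, up to constants, the minimax regret of fine-tuning within a large policy class from $n$ offline preferences and $m$ unlabeled responses. Every method, online or not, pays a term logarithmic in global coverage, and offline methods attain this dependence. If the learner reads next-token distributions, the term decays as $1/(n+m)$, and adaptive rollouts are worth no more than samples from the reference policy. If it reads only sequence probabilities, the term decays as $1/\sqrt{n(n+m)}$. Rollouts then improve it, for large $m$, by exactly the order of the logarithm of single-policy coverage. HyPO itself can have regret $\Omega(n^{-1/2})$ for every penalty weight, even with exact KL.

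## 1 Introduction

Preference fine-tuning of language models uses either online reinforcement learning (RLHF) or offline contrastive losses such as DPO (Rafailov et al., 2023). Song et al. (2024) explain the gap between them by coverage. A contrastive loss does not notice when a policy moves mass to responses that the reference policy almost never produces. We call such mass a *leak*. Their algorithm, Hybrid Preference Optimization (HyPO), penalizes leaks using unlabeled rollouts. With a policy class $\Pi$, their bounds have the form (coverage) $\times\sqrt{\log|\Pi|/n}$. The coefficient is global coverage for DPO, and coverage of a KL ball for RLHF and HyPO.

That analysis does not charge for rollouts, and its negative results concern particular losses. This leaves a question:

> *How far can any method improve these guarantees with a finite number of unlabeled responses, and how much does it matter that the responses are on-policy?*

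Let $d$ bound $\log|\Pi|$, and let $\beta$ be the KL coefficient. Let $B$ bound the density ratio of the optimal policy to the reference, and let $C$ bound that of every policy in $\Pi$. Write $N=n+m$. For learners that return a member of $\Pi$, we prove that the minimax regret has order
$$\frac{Bd}{\beta n}+Bd\log C\cdot\Phi,$$
with $\Phi$ as follows.

| The learner reads | Reference samples only | Adaptive on-policy rollouts |
|---|---|---|
| next-token distributions | $\beta/N$ | $\beta/N$ |
| sequence probabilities | $1/\sqrt{nN}$ | $1/(\sqrt{nN}\,\log B)$ |

The bounds match under Condition 4.1 whenever the rate is at most $\beta$. The upper bound for the bottom right entry also needs $m\ge n\log^2B$. The results have four consequences.

- **Rollouts do not remove global coverage.** The factor $\log C$ remains even when the learner can query the true reward.
- **Offline methods need only its logarithm.** With $m=0$, screening the near-maximizers of the DPO objective replaces $C\sqrt{d/n}$ by $Bd(\beta^{-1}+\log C)/n$.
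- **On-policy sampling has little worst-case value.** Importance sampling suggests that a rollout is worth $B$ reference samples. It is worth order $\log^2B$ of them with sequence probabilities, and order one with next-token distributions.
- **HyPO is polynomially suboptimal.** On a three-policy instance, every penalty weight gives regret $\Omega(n^{-1/2})$. Our offline rules give $O(\log n/n)$ there for fixed $\beta$.

## 2 Related Work

**Coverage in preference fine-tuning.** Huang et al. (2024) obtain single-policy guarantees for the unregularized objective through $\chi^2$ regularization. For the KL-regularized objective, Zhao et al. (2025) obtain fast rates under a class-dependent single-policy condition. They also prove a lower bound of the form $Bd/(\beta n)$, so we claim no novelty for that term's lower bound. Ji et al. (2026) treat the tabular case. These last two works take the reference policy as known and do not count rollouts. Kim et al. (2026) show benefits of on-policy *labels*, which are a different resource.

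**Counting model calls.** Foster et al. (2025) introduce a sampling-oracle framework and show that coverage lower bounds the number of calls. Rege (2026) separates several forms of access to a generator. Our access models follow these works.

The closest result is by Liu, Wei and Zimmert (2026), on reverse-KL distillation into a finite class. With full next-token feedback from the teacher, they obtain the rate (log density ratio) $\times\log|\Pi|/T$ from $T$ student or teacher trajectories. They prove a larger lower bound for student trajectories with feedback on sampled tokens only. Thus a logarithmic price for staying in the class already appears there, and the reward-oracle part of Theorem 4.1 is similar in spirit to their second bound. Our learner has no teacher and is not told which policy is the target. To our knowledge, the trade-offs between $n$ and $m$ and the exact advantage of rollouts over reference samples are new.

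**Techniques.** Detecting uncovered mass from the average of clipped importance weights goes back to Bottou et al. (2013); see also Swaminathan and Joachims (2015). Amini et al. (2025) use next-token distributions to improve KL estimates. Lemma A.2 adapts the soft-covering argument of Han and Verdú (1993). Lemma A.4 is the standard likelihood argument (Zhang, 2006).

## 3 Preliminaries

Prompts are drawn from $\rho$, and responses are token sequences of length $H$ over a finite vocabulary. All policies give every response positive probability. The objective is
$$J(\pi)=\mathbb E_{x\sim\rho,\,y\sim\pi}[r^*(x,y)]-\beta\,\mathrm{KL}(\pi\|\pi_{\rm ref}),$$
with KL averaged over prompts. Its maximizer is $\pi^*\propto\pi_{\rm ref}e^{r^*/\beta}$, and
$$\mathrm{Reg}(\pi):=J(\pi^*)-J(\pi)=\beta\,\mathrm{KL}(\pi\|\pi^*).$$

We fix $R\ge1$ and assume $\|r^*\|_\infty\le R$ and $\beta\in(0,1]$. The symbols $\lesssim,\gtrsim$ hide constants depending only on $R$. Write $w_\pi=\pi/\pi_{\rm ref}$, for prefixes as well as full responses. Then $w^*:=w_{\pi^*}$ lies in $[e^{-2R/\beta},e^{2R/\beta}]$. We write $\sigma$ for the sigmoid, $\mathrm{kl}$ for binary KL, and $\psi(a,b)=a\log(a/b)-a+b\ge0$.

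**Assumption 3.1.** The class $\Pi$ contains $\pi^*$ and $\pi_{\rm ref}$, and $\log|\Pi|\le d$. Moreover, $w^*\le B$ and $w_\pi\le C$ for all $\pi\in\Pi$. Here $d\ge1$ and $4\le B\le\min\{C,e^{2R/\beta}\}$.

The learner receives $n$ independent pairs with $x\sim\rho$ and $y,y'\sim\pi_{\rm ref}(\cdot|x)$. The response $y$ is preferred with probability $\sigma(r^*(x,y)-r^*(x,y'))$. The learner knows the numerical parameters and can name the members of $\Pi$, including $\pi_{\rm ref}$. It sees their probabilities only on responses it holds.

**Where responses come from.** An *offline* learner gets $m$ more unlabeled draws from $\rho\circ\pi_{\rm ref}$. A *hybrid* learner gets $m$ unlabeled rollouts. It chooses each rollout's policy from $\Pi$ adaptively, with a fresh or chosen prompt.

**What is read.** For each response it holds, a *sequence-level* learner sees $\pi(y|x)$ for all $\pi\in\Pi$. A *token-level* learner sees every policy's full next-token distribution at every prefix. A token-level hybrid learner may also replace a rollout by any response it writes itself. DPO is offline and sequence-level, while HyPO with sampled KL is hybrid and sequence-level.

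**Output.** The learner returns $\hat\pi\in\Pi$. Our lower bounds also allow mixtures of members of $\Pi$ with prompt-independent weights. Computation is unrestricted.

**Remark 3.1.** Song et al. define global coverage over all policies, so $C_{\rm glo}=1/\min\pi_{\rm ref}$ bounds every $w_\pi$. Mix $\pi_{\rm ref}$ with its rarest response at weight $t=\min\{1,\varepsilon/\log C_{\rm glo}\}$. By convexity this costs at most $\varepsilon$ in KL, so their KL-ball coefficient satisfies $C_\varepsilon\ge tC_{\rm glo}$. For full-support models, their stated bounds for RLHF and HyPO are therefore also nearly linear in $C_{\rm glo}$.

## 4 Online Rollouts Cannot Remove Global Coverage

We consider classes and coverage coefficients too large for brute force.

**Condition 4.1.** We have $B\le e^{R/\beta}$, $n\ge Bd/\beta^2$, and $\min\{d,\log C\}\ge c_0\log N$, where $c_0=c_0(R)$ is a sufficiently large constant.

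### 4.1 Token-Level Learners

**Theorem 4.1.** *Assume Condition 4.1. For every token-level hybrid learner there is an instance satisfying Assumption 3.1 on which, with probability at least $1/3$,*
$$\mathrm{Reg}(\hat\pi)\gtrsim\min\Big\{\beta,\ \frac{Bd}{\beta n}+\frac{\beta Bd\log C}{N}\Big\}.$$
*If the learner is also told $r^*$ on every response it holds, the statement holds with the bound $\min\{\beta,\ \beta Bd\log C/(N\log N)\}$.*

**Proof sketch.** The reference policy strongly favors a hidden last token after each prefix. Each candidate boosts a sparse random set of responses. The optimal candidate boosts only favored tokens, while every other candidate boosts many disfavored ones. A rollout exposes the leak of its own policy about $B$ times faster than a reference sample does. It is no more informative about the other candidates, and there are too many to test in turn. Appendix B.1 gives the proof.

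These instances have $\pi_{\rm ref}\ge1/C$, so they also satisfy global coverage in the all-policy sense of Song et al.

### 4.2 Sequence-Level Learners

**Theorem 4.2.** *Assume Condition 4.1. Let $\kappa=1$ for offline learners and $\kappa=\log B$ for hybrid learners. For every sequence-level learner there is an instance satisfying Assumption 3.1 on which, with probability at least $1/3$,*
$$\mathrm{Reg}(\hat\pi)\gtrsim\min\Big\{\beta,\ \frac{Bd}{\beta n}+\frac{Bd\log C}{\kappa\sqrt{nN}}\Big\}.$$

**Proof sketch.** For a candidate that is never rolled out, a leak shows up essentially only as a small deficit in its average density ratio. The labels limit how much the candidates can differ, which sets the variance of this average. The $N$ responses set the number of terms. This produces the geometric mean $\sqrt{nN}$. Appendix B.2 gives the proof.

**Remark 4.1.** Some condition on the class size is needed. One can roll out every policy $m/|\Pi|$ times and discard those that show a ratio above $B$. The survivors leak $O(|\Pi|d/m)$, which is much less than $Bd/m$ when $|\Pi|\ll B$.

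## 5 Screening DPO Solutions Attains the Lower Bounds

Unsubscripted expectations are over $\rho\circ\pi_{\rm ref}$. Define the clipped ratio and the leak by
$$v_\pi=\min\{w_\pi,B\},\qquad \ell_\pi(x)=1-\mathbb E[v_\pi\mid x],\qquad \ell_\pi=\mathbb E\,\ell_\pi(x)=\mathbb E(w_\pi-B)_+.$$
Define the look-ahead ratio, where $a$ ranges over tokens, by
$$\Gamma_\pi(x,y)=\max_{0\le h<H}\max_a w_\pi(x,y_{1:h}a).$$
The DPO objective is
$$\mathcal L(\pi)=\sum_{i=1}^n\log\sigma\big(\beta\log w_\pi(x_i,y_i^+)-\beta\log w_\pi(x_i,y_i^-)\big).$$
Let $\mathcal Z$ contain the unlabeled reference samples and one response from each labeled pair, chosen by a fair coin. Its elements are i.i.d. from $\rho\circ\pi_{\rm ref}$.

**Algorithm 1 (Screened DPO).** Set $\iota=d+\log(4/\delta)$ and $V=\{\pi\in\Pi:\mathcal L(\pi)\ge\max_\Pi\mathcal L-\iota\}$. Select $\hat\pi\in V$ by one of three rules.

- **(a) Token-level, offline.** Minimize $\max_{\mathcal Z}\Gamma_\pi$.
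- **(b) Sequence-level, offline.** Maximize $\sum_{\mathcal Z}v_\pi$.
- **(c) Sequence-level, hybrid.** Run (b) with $\lfloor m/2\rfloor$ unlabeled samples to get $\pi_0$. Draw the remaining responses from $(\pi_0+\pi_{\rm ref})/2$ on fresh prompts. Maximize the sum of $v_\pi/(1+w_{\pi_0})$ over them.

**Theorem 5.1.** *Under Assumption 3.1, with probability at least $1-\delta$,*
$$\mathrm{Reg}(\hat\pi)\lesssim\frac{B\iota}{\beta n}+B\iota\log C\cdot
\begin{cases}\beta/N&\text{for rule (a)},\\ 1/\sqrt{nN}&\text{for rule (b)},\\ 1/(\sqrt{nN}\log B)&\text{for rule (c), if } m\ge n\log^2B.\end{cases}$$

Rule (a) needs neither $B$ nor $C$ as input. Rule (c) shows that one on-policy batch already gives the whole benefit of adaptivity. The proof, in Appendix B.3, splits regret into an in-distribution error, which is multiplied by $B$, and a leak, which is multiplied by $\log C$.

## 6 HyPO Has a Slow Rate for Every Penalty Weight

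Screening targets a quantity that vanishes at $\pi^*$. The penalty $\mathrm{KL}(\pi\|\pi_{\rm ref})$ does not vanish there. A policy can therefore pay for a leak by moving imperceptibly toward the reference.

**Proposition 6.1.** *There is a universal $n_0$ such that, for $n\ge\max\{n_0,\beta^{-2}\}$, some instance with $|\Pi|=3$, $B=4$ and $C=n^2$ has the following property. With probability at least $1/3$, simultaneously for all $\lambda\ge0$, every maximizer over $\Pi$ of $\mathcal L(\pi)-\lambda\mathrm{KL}(\pi\|\pi_{\rm ref})$ has regret at least $1/(48\sqrt n)$. The same holds for maximizers of $\mathcal L$ over any KL ball around $\pi_{\rm ref}$.*

On this instance, rules (a) and (b) with $m=0$ and fixed $\delta$ have regret $O((\beta^{-1}+\log n)/n)$. The proof is in Appendix B.4.

## 7 Discussion

The results have several limitations.

- The $\log C$ term concerns learners that return a model in the class, or a mixture of such models. An exact tilt of $\pi_{\rm ref}$ by a bounded learned reward avoids it, but may need a sampler outside the class.
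- The rates are worst-case over realizable classes, and Algorithm 1 is not shown to be efficient. Rollouts may help much more for structured classes or for optimization.
- The hidden constants can be exponential in $R$.
- For sequence-level hybrid learners with $m<n\log^2B$, our bounds leave a gap of at most a factor $\log B$.

## A Auxiliary Lemmas

**Lemma A.1 (Misidentification costs regret).** *Take promptless policies $\pi_{\rm ref},\pi_1,\dots,\pi_K$ with $\pi^*=\pi_{k^*}$. Suppose a set $U$ satisfies $\pi^*(U)\le\gamma$ and $\pi_k(U)\ge u\ge4e\gamma\sqrt C$ for all $k\ne k^*$. Add a second, equally likely prompt and split its responses into two parts. Let $\pi_{\rm ref}$ weight the parts $(\frac12,\frac12)$ and every $\pi_k$ weight them $(\frac34,\frac14)$, uniformly within parts. Then every mixture $\hat\pi$ with weight at most $1/2$ on $k^*$ has regret $\gtrsim\beta\min\{1,u\log C\}$.*

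**Proof.** If $\pi_{\rm ref}$ has weight at least $1/4$, the total variation from $\pi^*$ on the second prompt is at least $1/16$, and Pinsker's inequality applies. Otherwise $\hat\pi(U)\ge u/4$ on the first prompt. By data processing, the KL there is at least
$$\psi(\hat\pi(U),\pi^*(U))\ge\hat\pi(U)\log\frac{\hat\pi(U)}{e\gamma}\ge\frac u8\log C.\qquad∎$$

The second prompt has reward $\beta\log w^*\in[-1,1]$ and is the same in all instances, so a learner can simulate it. It therefore suffices to show that $k^*$ cannot be identified in the promptless problem.

For the next lemma, an environment with hidden parameter $a$ answers questions. A transcript $\tau$ lists questions and answers and lies in a finite set $\mathcal T$.

**Lemma A.2 (A known random codebook helps little).** *Let $A$ be a finite-valued random parameter. Suppose every strategy in a family of deterministic adaptive strategies has mutual information $I(A;\tau)\le I_0$. Draw independent copies $A_1,\dots,A_K$ and show them to a learner, which then picks a strategy from the family. The environment uses $A_{k^*}$, for an independent uniform $k^*$. Then every guess $\hat k$ satisfies*
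$$\Pr(\hat k=k^*)\le\frac{4(I_0+1)}{\log K}+K^{-3/4}+K^{-1/4}\sqrt{\log|\mathcal T|}.$$

**Proof.** Let $P(\tau|a)$ be the probability of the listed answers when the listed questions are asked. Put
$$\bar P(\tau)=\mathbb E_AP(\tau|A),\qquad \Lambda(\tau,a)=\frac{P(\tau|a)}{\bar P(\tau)},\qquad \tilde\Lambda=\Lambda\,\mathbf 1\{\Lambda\le K^{1/4}\},$$
ignoring transcripts with $\bar P(\tau)=0$. These quantities do not depend on the strategy. By Hoeffding's lemma, the variable
$$\zeta=\max_\tau\Big(\mathbb E_A\tilde\Lambda(\tau,A)-\frac1K\sum_k\tilde\Lambda(\tau,A_k)\Big)$$
has mean at most $K^{-1/4}\sqrt{\log|\mathcal T|}$.

Fix the codebook, and hence the strategy. The sums below run over transcripts consistent with this strategy, on which $\bar P$ sums to one. We have
$$\Pr\big(\Lambda(\tau,A_{k^*})\le K^{1/4}\big)=\sum_\tau\bar P(\tau)\frac1K\sum_k\tilde\Lambda(\tau,A_k)\ge\sum_\tau\bar P(\tau)\,\mathbb E_A\tilde\Lambda(\tau,A)-\zeta.$$
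The last sum is the probability that $\Lambda\le K^{1/4}$ when the strategy runs against a fresh $A$. In that experiment, $\log\Lambda$ has mean at most $I_0$. Its negative part has mean at most $\sup_tt\log(1/t)<1$. By Markov's inequality, the sum is at least $1-4(I_0+1)/\log K$. Finally,
$$\Pr\big(\hat k=k^*,\ \Lambda(\tau,A_{k^*})\le K^{1/4}\big)=\frac1K\sum_\tau\bar P(\tau)\tilde\Lambda(\tau,A_{\hat k(\tau)})\le K^{-3/4}.$$
Combine the two bounds and average over codebooks. ∎

**Lemma A.3 (The cost of labels; cf. Zhao et al., 2025).** *Under Condition 4.1, every learner has regret $\gtrsim Bd/(\beta n)$ with probability at least $1/3$ on some instance, even if it knows all policies in $\Pi$ completely.*

**Proof.** Take $t=\lfloor d\rfloor$ equally likely prompts, three responses, and $\eta^2=Bt/(72\beta^2n)\le1/72$. For $s\in\{\pm1\}^t$, set
$$\pi_{\rm ref}=\Big(\frac1{2B},\frac1{2B},1-\frac1B\Big),\qquad \pi_s(\cdot|x)=\Big(\frac{1+\eta s_x}4,\frac{1-\eta s_x}4,\frac12\Big).$$
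Let $\Pi$ consist of these policies, and let $r^*=\beta\log w_{\pi_s}$ for a uniform $s$. The ratios lie in $[1/2,B]$, so the assumptions hold. Only the labels depend on $s$.

Flipping $s_x$ affects a given pair with probability at most $2/(Bt)$, and changes its logit by at most $6\beta\eta$. A logit change of $\Delta$ costs at most $\Delta^2/8$ in KL. The two data laws thus have KL at most $1/8$ and total variation at most $1/4$.

Estimate $s_x$ by comparing the first two probabilities of $\hat\pi(\cdot|x)$. Each estimate errs with probability at least $3/8$. So with probability at least $1/3$, at least a $1/16$ fraction of them err. By Pinsker's inequality, each such prompt has KL at least $\eta^2/8$. ∎

For the upper bounds, put $g_\pi=\log(\pi/\pi^*)$ and
$$S_\pi(x)=\tfrac12\,\mathbb E_{y,y'\sim\pi_{\rm ref}(\cdot|x)}\min\big\{(g_\pi(x,y)-g_\pi(x,y'))^2,\ (5R/\beta)^2\big\},\qquad S_\pi=\mathbb E\,S_\pi(x).$$

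**Lemma A.4 (Confidence set).** *With probability at least $1-\delta/2$, we have $\pi^*\in V$ and $S_\pi\lesssim\iota/(\beta^2n)$ for all $\pi\in V$.*

**Proof.** The difference $Y_\pi=\mathcal L(\pi)-\mathcal L(\pi^*)$ is a log-likelihood ratio of the labels. So $e^{Y_\pi}$ has mean one. Also $e^{Y_\pi/2}$ has mean $(1-h_\pi)^n$, where $1-h_\pi$ is the average Hellinger affinity of the two label laws. By Markov's inequality and a union bound, with probability at least $1-\delta/2$, every $\pi$ satisfies $Y_\pi\le\iota$ and $Y_\pi/2\le\iota-nh_\pi$. Hence $\pi^*\in V$, and $h_\pi\le3\iota/(2n)$ on $V$.

The mean squared difference of the two label probabilities is at most $2h_\pi$. The true logit lies in $[-2R,2R]$, and the logit of $\pi$ differs from it by $\Delta=\beta(g_\pi(x,y)-g_\pi(x,y'))$. The probabilities therefore differ by at least $\sigma'(7R)\min\{|\Delta|,5R\}$. ∎

**Lemma A.5 (Regret decomposition).** *For $\pi\in\Pi$, let $f$ be $g_\pi$ clipped to $[-1,4R/\beta]$, and let $D_\pi=\mathbb E[(v_\pi-w^*)f]$. Then*
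$$(v_\pi-w^*)^2\le\max\{v_\pi,w^*\}\,(v_\pi-w^*)f,\qquad D_\pi\le BS_\pi+2\ell_\pi,\tag{1}$$
$$\mathrm{Reg}(\pi)\le\beta BS_\pi+(\beta\log C+4R)\,\ell_\pi.\tag{2}$$

**Proof.** Drop the subscript $\pi$ and consider two cases.

- If $w\ge w^*$, then $0\le\log(v/w^*)\le f$, because $v/w^*\le Be^{2R/\beta}\le e^{4R/\beta}$. Hence $v-w^*\le vf$, and $\psi(v,w^*)=\int_{w^*}^v\log(t/w^*)\,dt\le(v-w^*)f$.
- If $w<w^*$, then $v=w$ and $|f|=\min\{|g|,1\}$, so $w^*-v\le w^*|f|$. Also $\psi(v,w^*)$ is at most both $(w^*-v)|g|$ and $w^*-v$.

In both cases, the pointwise claim in (1) holds and $\psi(v,w^*)\le(v-w^*)f$.

Let $\bar f=\mathbb E[f|x]\ge-1$. Clipping is 1-Lipschitz, and its range has length at most $5R/\beta$. Thus $\mathbb E(f-\bar f)^2\le S$. Since $\mathbb E[v-w^*|x]=-\ell(x)$, Cauchy–Schwarz gives
$$D=\mathbb E[(v-w^*)(f-\bar f)]-\mathbb E[\ell(x)\bar f]\le\sqrt{BDS}+\ell.$$
This implies $D\le BS+2\ell$.

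Finally, $\psi(w,w^*)-\psi(v,w^*)\le(w-B)_+(\log C+2R/\beta)$. Together with $\mathrm{KL}(\pi\|\pi^*)=\mathbb E\,\psi(w,w^*)$, this gives (2). ∎

**Lemma A.6 (Large ratio errors are rare).** *Let $L=\frac14\log B$ and $G_\pi=\{|g_\pi|>L\}$. For every prompt,*
$$\min\{B\pi_{\rm ref}(G_\pi|x),1\}\le10\big(36BS_\pi(x)/L^2+\ell_\pi(x)\big).$$

**Proof.** Work conditionally on $x$. Let $t$ be a median of $g_\pi$ under $\pi_{\rm ref}$, and let $T=\{|g_\pi-t|>L/3\}$. For $y\in T$, an independent $y'$ satisfies $|g_\pi(y)-g_\pi(y')|>L/3$ with probability at least $1/2$. Hence $\pi_{\rm ref}(T)\le36S_\pi(x)/L^2$.

If $|t|\le2L/3$, then $G_\pi\subseteq T$ and we are done. If $t>2L/3$, then $w^*\le e^{-L/3}w_\pi$ outside $T$, so
$$1=\mathbb Ew^*\le e^{-L/3}+B\pi_{\rm ref}(T).$$
If $t<-2L/3$, then $v_\pi\le e^{-L/3}w^*$ outside $T$, so
$$1-\ell_\pi(x)=\mathbb Ev_\pi\le e^{-L/3}+B\pi_{\rm ref}(T).$$
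In the last two cases, $B\pi_{\rm ref}(T)+\ell_\pi(x)\ge1-4^{-1/12}\ge1/10$. ∎

## B Missing Proofs

In B.1 and B.2, Lemma A.3 supplies the term $Bd/(\beta n)$. A sum of two terms is at most twice the larger, so only the $\log C$ term remains. We use $K=\lfloor e^d\rfloor-1$ candidates and a uniform index $k^*$. Let $\hat k$ be the candidate with the largest weight in $\hat\pi$. Condition 4.1 gives $B,d\le N$, and makes $K$ and $C$ exceed any fixed polynomial in $N$ that we need.

### B.1 Proof of Theorem 4.1

**Construction.** Let $p=d/(400N)$, or $p=d/(400N\log N)$ if rewards are revealed. Then $Bp\le1$. Let $M$ be the least power of two that is at least $32d/p$, and set $\gamma=M/C\le1/2$. A response is a binary string $(z,s)$, with last token $s$ and preceding tokens $z\in[M]$.

A *codeword* is a map $a:[M]\to\{0,1,\perp\}$. It *marks* $z$ if $a(z)\ne\perp$, and $|a|$ counts its marks. Draw $A_1,\dots,A_K$ with all entries independent, each equal to $0$ or $1$ with probability $p/2$ apiece. Let $\xi(z)=A_{k^*}(z)$ on the marks of $A_{k^*}$, and let $\xi(z)$ be an independent fair bit elsewhere. Define
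$$\pi_{\rm ref}(z,s)=\begin{cases}(1-\gamma)/M&s=\xi(z),\\ \gamma/M&s\ne\xi(z),\end{cases}\qquad
\pi_k(z,s)=\frac{\pi_{\rm ref}(z,s)+\frac B{4M}\mathbf 1\{A_k(z)=s\}}{1+B|A_k|/(4M)}.$$
Then $\pi_{k^*}$ is optimal for the reward
$$r^*(z,s)=\beta\log\Big(1+\frac B{4(1-\gamma)}\Big)\mathbf 1\{A_{k^*}(z)=s\}\in[0,R].$$
Also $w^*\le1+B/2\le B$ and $\pi_{\rm ref}\ge1/C$.

Let $U=\{(z,s):s\ne\xi(z)\}$, so that $\pi^*(U)\le\gamma$. For $k\ne k^*$, the number of marks of $A_k$ that disagree with $\xi$ is $\mathrm{Bin}(M,p/2)$. By Chernoff bounds, every such $k$ has at least $pM/4$ disagreements and at most $2pM$ marks, except with probability
$$K(e^{-pM/16}+e^{-pM/3})\le2e^{-d}.$$
Outside this exceptional event, $\pi_k(U)\ge u:=Bp/24$. Since $u/\gamma=BpC/(24M)\ge4e\sqrt C$, Lemma A.1 applies.

**Reduction to reading bits.** Give the learner all the codewords. The distribution of $z$ under each policy is then known. All last-token distributions after $z$ are determined by $\xi(z)$. So any response, with all its token-level information, can be simulated from private coins and one read of $\xi$.

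Fix all private coins. The learner becomes a deterministic strategy that makes at most $2N$ reads and asks for $n$ labels. The labeled prefixes are fixed in advance and are read before their labels are requested. We have $\log|\mathcal T|=O(N\log M)$.

**Information bound.** Run such a strategy against a fresh codeword $A$. Let $Q$ be the transcript law when all newly read bits and all labels are fair coins. Let $h$ count the distinct marked prefixes read, plus the labeled pairs that contain a marked prefix. All other answers are fair coins under $A$ too, so $P(\tau|A)\le2^hQ(\tau)$.

A newly read prefix is marked with probability $p$, independently of the past. Thus $h$ has mean at most $2pN+2pn$. The mutual information is at most the mean of $\log(P(\tau|A)/Q(\tau))$, so
$$I(A;\tau)\le4pN\log2\le d/100.$$

If rewards are revealed, let each read also reveal $A(z)$. This determines the rewards at $z$ and makes the labels uninformative. Each entry of $A$ has entropy at most $p\log(2e/p)\le2p\log N$. So $I(A;\tau)\le4Np\log N=d/100$ in this case too.

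**Conclusion.** Lemma A.2 gives $\Pr(\hat k=k^*)\le1/4$ for large $c_0$. By Lemma A.1, the regret is $\gtrsim\beta\min\{1,Bp\log C\}$ with probability at least $3/4-2e^{-d}\ge1/3$. By averaging, this holds for some fixed instance. ∎

### B.2 Proof of Theorem 4.2

**Construction.** Let $b=1$ for hybrid learners and $b=B/2$ for offline learners. Set
$$\theta=\frac1{2b},\quad \Delta=\beta\log\Big(1+\frac B{2b}\Big),\quad p=\frac d{200\,n\theta\Delta^2},\quad q=\frac{p\Delta}{2R}\sqrt{\frac nN},\quad \gamma=\frac{\theta B}C.$$
Then $\beta\log2\le\Delta\le\min\{\beta\kappa,R\}$, $p\le\theta Bp\le1/96$, and $q\le p/2$.

There are $M$ *common* responses, $M$ *rare* responses, and one more response $y_0$. The reference policy spreads mass $\theta$ uniformly over the common responses and mass $\gamma$ uniformly over the rare ones. The rest goes to $y_0$.

Each candidate marks $\lfloor pM\rfloor$ responses. All marks of $k^*$ are common. Every other candidate is a *decoy*, with $\lceil qM\rceil$ rare marks and the rest common. Given these counts, the marked sets are uniform and independent. Define
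$$w_{\pi_k}(y)=\begin{cases}b+\frac B2\mathbf 1\{k\text{ marks }y\}&y\text{ common},\\ 1+\frac C2\mathbf 1\{k\text{ marks }y\}&y\text{ rare},\end{cases}$$
and put the remaining mass on $y_0$.

Every mark carries mass $\theta B/(2M)$. So $\pi_k(y_0)$ is the same for all $k$, and its ratio to the reference lies in $[1/4,1]$. Thus $w^*\in[1/4,B]$ and all ratios are at most $C$. The reward $r^*=\beta\log w^*$ is bounded by $R$.

Let $U$ be the set of rare responses. Then $\pi^*(U)=\gamma$, and every decoy has
$$\pi_k(U)\ge u:=\frac{\theta Bq}2=\frac{Bd}{800R\Delta\sqrt{nN}}.$$
Since $q\gtrsim1/N$, we have $u/\gamma=qC/2\ge4e\sqrt C$. By Lemma A.1, it suffices to prove $\Pr(\hat k=k^*)\le2/3$.

**Independent marks.** A response reveals its name, its type, and which candidates mark it. Hold all other parameters fixed and let $M\to\infty$. At most $2N$ responses are seen, so a common or rare response repeats with probability $o(1)$. Sampling marks without replacement also differs from independent sampling by $o(1)$ in total variation. Both errors are uniform over learners.

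We may therefore analyze the experiment in which each common or rare response has a fresh uniform name within its type, and fresh marks. For every candidate other than the one being rolled out, the mark is an independent Bernoulli variable. On common and rare responses its means are $(p,0)$ for $k^*$ and $(p-q,q)$ for a decoy.

**Information bound.** Let $P_k$ be the law when $k^*=k$. Let $P_0$ be the law when all candidates are decoys and the labels use the rewards of unmarked responses. Stop both experiments as soon as the learner requests a rollout from $\pi_k$. Until then, their conditional laws differ only in the marks of $k$ and in the labels. We bound each contribution to the KL.

- A response is common with probability at most $2\theta$. This bound is $1$ in the hybrid case, and the probability is $\theta$ in the offline case. Its mark contributes $\mathrm{kl}(p\|p-q)\le4q^2/p$.
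- A response is rare with probability $\gamma$ in the offline case and at most $\gamma+u$ in the hybrid case. Its mark contributes $\mathrm{kl}(0\|q)\le2q$. In the hybrid case $Bp\le1$, so $2qu\le\theta q^2/p$.
- A labeled pair contains a mark of $k$ with probability at most $2\theta p$. Its label then contributes at most $\Delta^2/8$.

By the chain rule, the stopped laws satisfy
$$\mathrm{KL}(P_k\|P_0)\le\frac{18N\theta q^2}p+2N\gamma+\frac{n\theta p\Delta^2}4\le\frac d{40}+1.$$

**Conclusion.** Let $F_k$ be the event that the learner requests a rollout from $\pi_k$ or ends with $\hat k=k$. It is determined by the stopped experiment, and $\sum_kP_0(F_k)\le m+1$. Data processing and convexity of $\mathrm{kl}$ give
$$\frac1K\sum_kP_k(F_k)\le\frac{d/40+1+\log2}{\log(K/(m+1))}\le\frac14.$$
Hence $\Pr(\hat k=k^*)\le1/4+o(1)$. Take $M$ large and fix an instance by averaging. Lemma A.1 and $\Delta\le\beta\kappa$ give the claim. ∎

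### B.3 Proof of Theorem 5.1

Work on the event of Lemma A.4. By (2), it suffices to show that $\ell_{\hat\pi}$ is at most a constant times
$$\text{(a) }\frac{B\iota}N,\qquad\text{(b) }\frac{B\iota}{\beta\sqrt{nN}},\qquad\text{(c) }\frac{B\iota}{\beta\sqrt{nN}\log B}.$$
Each of these is at most $B\iota/(\beta n)$, so the term $4R\ell_{\hat\pi}$ in (2) is absorbed. Every union bound below is over all of $\Pi$ and fails with probability at most $\delta/4$. No rule uses more than two.

**Rule (a).** Fix a policy and a prompt. Consider the minimal prefixes that have a one-token extension with ratio above $B$. By minimality, each has ratio at most $B$; the empty prefix has ratio one. Their sets of completions partition $\{\Gamma_\pi>B\}$, which contains $\{w_\pi>B\}$. Averaging over prompts gives
$$\ell_\pi\le\pi(\Gamma_\pi>B)\le B\,\pi_{\rm ref}(\Gamma_\pi>B).$$

A prefix ratio is an average of full-response ratios, so $\Gamma_{\pi^*}\le B$. Since $\pi^*\in V$, we get $\Gamma_{\hat\pi}\le B$ on $\mathcal Z$. A policy with $\pi_{\rm ref}(\Gamma_\pi>B)>\iota/N$ has this property with probability at most $e^{-\iota}$. A union bound gives $\ell_{\hat\pi}\le B\iota/N$.

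**A common step for (b) and (c).** Both rules use $N'$ i.i.d. samples from a policy $\mu$ with $w_\mu\ge1/2$. They maximize over $V$ the empirical mean of
$$X_\pi=(v_\pi-w^*)/w_\mu.$$
We have $\mathbb E_\mu X_\pi=-\ell_\pi$, $|X_\pi|\le2B$ and $X_{\pi^*}=0$. So the empirical mean of $X_{\hat\pi}$ is nonnegative.

Suppose $\mathbb E_\mu X_\pi^2\lesssim W+B\ell_\pi$ on $V$. Bernstein's inequality and a union bound give $\ell_{\hat\pi}\lesssim\sqrt{(W+B\ell_{\hat\pi})\iota/N'}+B\iota/N'$. Therefore
$$\ell_{\hat\pi}\lesssim\sqrt{W\iota/N'}+B\iota/N'.\tag{3}$$

**Rule (b).** Here $\mu=\pi_{\rm ref}$, and (1) gives $\mathbb EX_\pi^2\le B^2S_\pi+2B\ell_\pi$. Apply (3) with $W=B^2\iota/(\beta^2n)$ and $N'=N$.

**Rule (c).** Condition on the first stage. Then
$$\mathbb E_\mu X_\pi^2=2\,\mathbb E\frac{(v_\pi-w^*)^2}{1+w_{\pi_0}}.$$
Outside $G_\pi\cup G_{\pi_0}$, we have $\max\{v_\pi,w^*\}\le\sqrt B\,w_{\pi_0}$. By (1), this region contributes at most $2\sqrt B(BS_\pi+2\ell_\pi)$.

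For any set $G$, the bounds $|v_\pi-w^*|\le B$ and $\mathbb E[|v_\pi-w^*|\mid x]\le2$ give
$$\mathbb E[(v_\pi-w^*)^2\mathbf 1_G\mid x]\le2B\min\{B\pi_{\rm ref}(G|x),1\}.$$
Apply Lemma A.6 to $G_\pi$ and $G_{\pi_0}$, and use $\sqrt B\lesssim B/\log^2B$. For $\pi\in V$ this yields
$$\mathbb E_\mu X_\pi^2\lesssim W+B\ell_{\pi_0}+B\ell_\pi,\qquad W=\frac{B^2\iota}{\beta^2n\log^2B}.$$

By (b) and $m\ge n\log^2B$, we have $B\ell_{\pi_0}\lesssim B^2\iota/(\beta n\log B)$. This is $\lesssim W$ because $\beta\log B\le2R$. Now apply (3) with $N'\ge m/2\ge N/4$. Its second term is dominated by its first, again because $\beta\log B\le2R$. ∎

### B.4 Proof of Proposition 6.1

Let $\gamma=n^{-2}$ and $\eta=1/(12\beta\sqrt n)\le1/12$. By continuity, choose $u\in(\gamma,1)$ with $\mathrm{kl}(u\|\gamma)=\eta/4$. On three responses, let $\Pi$ consist of
$$\pi_{\rm ref}=\big(\tfrac{1-\gamma}2,\tfrac{1-\gamma}2,\gamma\big),\qquad \pi^*=\big(\tfrac{3(1-\gamma)}4,\tfrac{1-\gamma}4,\gamma\big),$$
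$$\pi'=\big((1-u)(\tfrac34-\eta),\ (1-u)(\tfrac14+\eta),\ u\big).$$
Take $r^*=\beta\log w^*$. By data processing, $\mathrm{Reg}(\pi')\ge\beta\eta/4=1/(48\sqrt n)$. Also $\mathrm{Reg}(\pi_{\rm ref})\ge\beta/14\ge1/(48\sqrt n)$. It suffices to show that $\pi'$ has both smaller KL and larger $\mathcal L$ than $\pi^*$, since $\pi^*$ is then never selected.

The function $\phi(t)=\mathrm{kl}(t\|\frac12)$ has derivative at least $\log2$ on $[\frac23,\frac34]$. Hence
$$\mathrm{KL}(\pi'\|\pi_{\rm ref})=\tfrac\eta4+(1-u)\phi(\tfrac34-\eta)\le\tfrac\eta4+(1-\gamma)\big(\phi(\tfrac34)-\eta\log2\big)<\mathrm{KL}(\pi^*\|\pi_{\rm ref}).$$

With probability at least $1-2/n$, the third response is absent from the labeled data. Condition on this event. The true logit between the first two responses is $\beta\log3$. The logit of $\pi'$ is smaller by some $\Delta$ with $0<\Delta\le\frac{16}3\beta\eta=\frac4{9\sqrt n}$.

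A pair has distinct responses with probability $1/2$. So $\mathcal L(\pi')-\mathcal L(\pi^*)$ is a sum of $n$ i.i.d. terms. Each has absolute value at most $\Delta$, mean at least $-\Delta^2/16$, and variance at least $\frac12\sigma'(\log3)\Delta^2=3\Delta^2/32$. The mean of the sum is thus at most $0.1$ standard deviations below zero. By the Berry–Esseen theorem, the sum is positive with probability at least $0.46-O(n^{-1/2})$. For large $n$, the unconditional probability exceeds $1/3$. ∎
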